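# Gluing Two Flows: A Short Proof That Bidirectional Pushing Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint alignment of time series can be computed as a minimum cut. The BILCO algorithm of Mi et al. starts from an estimated cut and solves two smaller max-flow problems, and its main theorem says that the second one returns a minimum cut of the whole graph. In this report, we prove that theorem by gluing the two computed flows together. One comparison of inflow and outflow at a node shows that the glued flow certifies the final cut. The proof covers every finite directed network with nonnegative, possibly infinite, capacities, every initial cut of finite capacity, and every way of breaking ties. It needs neither submodularity nor a lemma locating the global optimum. As in the original theorem, both sub-problems are assumed to be solved exactly.

## 1 Introduction

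When many related time series are aligned together, neighboring pairs should receive similar warping paths. Graphical time warping (GTW) [11] turns this requirement into a min-cut problem, usually on a very large graph. Mi et al. [9] showed how to profit from a rough estimate of the answer. Their bidirectional-pushing strategy first pushes excess on the estimated sink side. It then fixes the resulting sink side and pushes deficit through the rest of the graph. Their Theorem 1 states that the outcome is exact, however poor the estimate.

They reach this theorem through two statements about the unknown optimum. The first sink side lies inside the optimal one (their Lemma 7), and merging correctly placed nodes into a terminal preserves the optimum (their Lemma 6). The shortest earlier route we know is the classical uncrossing argument for submodular functions [1, 4]. It shows that each pass minimizes its own sub-problem, shows that cut capacity is submodular, and then compares unions and intersections of cuts.

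In this paper, we use two properties of the flows that the strategy has already computed. First, the first pass leaves its sink side under the worst possible load: all entering edges are full and all leaving edges are empty. Changing the flow on those edges can never create excess there. Second, deficit on the sink side does no harm to a certificate of optimality. The two flows can therefore be glued without restoring flow conservation.

Starting from the computed flows, a single inequality at a node thus replaces both submodularity and uncrossing. This is the sense in which our proof is simpler. Section 5 compares the arguments and explains why we claim no advantage over uncrossing for a solver that supplies cuts without flows.

## 2 Problem formulation

Let $G=(V,E)$ be a finite directed graph with source $s$, sink $t\ne s$, and capacities $c:E\to[0,\infty]$. A *cut* is a partition $(S,T)$ of $V$ with $s\in S$ and $t\in T$. Its capacity $c(S,T)$ is the total capacity of the edges from $S$ to $T$.

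For disjoint sets $A\ni s$ and $B\ni t$, the *sub-problem* $(A,B)$ is obtained by merging $A$ into the source and $B$ into the sink. Its cuts are the cuts of $G$ with $A\subseteq S$ and $B\subseteq T$, with unchanged capacities. The strategy of [9] has three steps:

- **Initialization:** Choose a cut $C_0=(S_0,T_0)$ of finite capacity.
- **First pass:** Solve the sub-problem $(S_0,\{t\})$ to obtain $C_1=(S_1,T_1)$.
- **Second pass:** Solve the sub-problem $(\{s\},T_1)$ to obtain $C_2=(S_2,T_2)$.

In a GTW graph with finite alignment costs and penalties, any choice of warping paths gives an initial cut of finite capacity.

A *pseudoflow* is a function $f:E\to[0,\infty)$ with $f\le c$. An edge is *full* if $f=c$ on it and *empty* if $f=0$ on it. The *excess* $e_f(v)$ is the inflow of $v$ minus its outflow, and a negative excess is a *deficit*. Write $e_f(T)=\sum_{v\in T}e_f(v)$, and let $f(X,Y)$ be the total flow on edges from $X$ to $Y$. Edges inside $T$ cancel in $e_f(T)$, so every cut satisfies

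$$e_f(T)=f(S,T)-f(T,S)\le c(S,T). \tag{1}$$

## 3 Method

Section 3.1 recalls what a solved sub-problem provides, and Section 3.2 gives the construction and the theorem. The proof is in the supplementary at the end of this paper.

### 3.1 Each pass ends with a saturated cut

Solving the sub-problem $(A,B)$ provides one of its cuts $(S,T)$ and a pseudoflow $f$ such that:

- **(P1)** Every edge from $S$ to $T$ is full, and every edge from $T$ to $S$ is empty.
- **(P2)** $e_f\ge0$ on $S\setminus A$, and $e_f\le0$ on $T\setminus B$.

This is the usual final state of a max-flow computation [5, 6]. It holds under both meanings of "solve".

**(a) Pushing until nothing more can be sent.** The residual graph has an arc along each edge that is not full and against each edge that is not empty. Let $X$ consist of $A$ and the non-terminal nodes with positive excess. Let $Y$ consist of $B$ and the non-terminal nodes with deficit. A pass stops when no residual path leads from $X$ to $Y$. It takes as $S$ the nodes reachable from $X$, or as $T$ the nodes that can reach $Y$. Either way, no residual arc goes from $S$ to $T$, which is (P1). Also $X\subseteq S$ and $Y\subseteq T$, which gives (P2). The starting pseudoflow is irrelevant, so the second pass may reuse the residual graph of the first, as in Fig. 4 of [9].

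**(b) Returning an arbitrary min-cut.** We use the max-flow min-cut theorem [3] in the following form: if a network has a cut of finite capacity, then some pseudoflow has zero excess at all non-terminal nodes and satisfies (P1) at every min-cut. (Infinite capacities may first be replaced by a number larger than the capacity of that finite cut.) Extending this flow by zero inside $A$ and $B$ gives (P1) and (P2). The theorem applies to the first sub-problem because $C_0$ is one of its cuts. Hence $C_1$ has finite capacity, and since $C_1$ is a cut of the second sub-problem, the theorem applies there too.

### 3.2 The two flows can be glued without repair

Let $f_1$ and $f_2$ be the pseudoflows of the two passes. The second pass treats all of $T_1$ as the sink, so it does not say where flow goes after arriving there. The first pass has already arranged to carry away the most that could arrive. This suggests keeping the first flow inside $T_1$:

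$$g=\begin{cases}f_1&\text{on edges with both ends in }T_1,\\ f_2&\text{on all other edges.}\end{cases}\tag{2}$$

The pseudoflow $g$ certifies the following statement, which is Theorem 1 of [9] for a general network.

**Theorem 1:** Let $G$ be a finite directed network with capacities in $[0,\infty]$, and let $C_0$ be any cut of finite capacity. If each pass solves its sub-problem in sense (a) or (b), then $C_2$ is a min-cut of $G$.

When the second pass continues from $f_1$ and leaves the edges inside $T_1$ untouched, $g$ is simply the final state of the computation.

## 4 Examples

**The glued flow need not be conserved.** Take the path $s\to a\to b\to t$ with capacities $(1,2,3)$ and $S_0=\{s,a\}$. The first pass gives $f_1=(0,2,2)$ and $T_1=\{b,t\}$. Started from zero, the second gives $f_2=(1,1,0)$ and $T_2=\{a,b,t\}$. Then $g=(1,1,2)$ has a deficit at $b$. This is harmless because $b$ is on the sink side.

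**Ties need no special treatment.** Take $s\to v\to t$ with unit capacities and $S_0=\{s\}$. The first pass may return $T_1=\{v,t\}$, which is not contained in the optimal sink side $\{t\}$. A containment lemma must therefore specify which min-cuts it refers to. Theorem 1 needs no such choice. It also implies that $T_1$ lies in some optimal sink side, namely $T_2$.

**Finiteness cannot be dropped in (b).** Take the paths $s\to a\to t$ and $s\to b\to t$ with capacities $(1,\infty)$ and $(2,1)$, and let $S_0=\{s,a\}$. The first sub-problem has no maximum flow, and both of its cuts are infinite. Choosing $T_1=\{b,t\}$ leads to a final capacity of $3$, whereas the optimum is $2$.

## 5 Conclusion and discussion

Bidirectional pushing is exact because its two flows together certify its final cut. For comparison, we recall the classical uncrossing proof. Put $F(T)=c(V\setminus T,T)$. For any sink side $T$ with $F(T)<\infty$,

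$$F(T_2)\le F(T\cup T_1)\le F(T)+F(T_1)-F(T\cap T_1)\le F(T). \tag{3}$$

The three steps use optimality of the second pass, submodularity of $F$, and optimality of the first pass. The same reasoning underlies [4, Theorem 7.2] and [1, Proposition 10.2]. The optimality of a pushing pass is itself proved by summing excesses, as in the last line of our proof. Table 1 lists what each route needs once the passes have stopped.

Table 1: Steps from (P1) and (P2) to the optimality of $C_2$. The first row follows the lemmas stated in the main text of [9]; we have not examined their supplementary proofs.

| Route | Flow optimality criterion | Further steps |
|---|---|---|
| Mi et al. [9] | For each sub-problem | Containment lemma and merging lemma |
| Uncrossing | For each sub-problem | Submodularity and the chain (3) |
| Gluing | Once, for $G$ | The node inequality (S1) |

The saving comes from using the flows, which bidirectional pushing always computes. If one is given only the two min-cuts and takes submodularity as known, then (3) is at least as short and avoids the max-flow min-cut theorem. Like the original theorem, our result concerns the strategy. It does not address the implementation or running time of the inner solver ELCO.

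The ingredients have earlier sources. The optimality criterion (P1)–(P2) belongs to the theory of pseudoflows [6] and appears as Lemma 6 of Davies, Vassilvitskii and Wang [2]. Their warm-started push-relabel algorithm is the closest flow-based argument we know. It clears excess from the sink side and then deficit from the source side, while maintaining one cut-saturating pseudoflow. In (2), the two flows may be unrelated and may disagree on the boundary of $T_1$. Deciding nodes under the least favorable boundary condition is the idea behind Kovtun's partial optimality method [8] and the region reduction of Shekhovtsov and Hlaváč [10]. Reaching a global optimum by upward and downward min-cut moves is studied by Kolmogorov and Shioura [7]. Our contribution is the observation that the gluing (2) proves the theorem of [9] directly.

## Supplementary: Proof of Theorem 1

Let $f_1,f_2$ satisfy (P1) and (P2) for the two passes, and define $g$ by (2).

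Under $f_1$, edges entering $T_1$ are full and edges leaving $T_1$ are empty. At a node of $T_1$, passing from $f_1$ to $g$ therefore cannot raise the inflow or lower the outflow. Hence

$$e_g(v)\le e_{f_1}(v)\le0\qquad\text{for all }v\in T_1\setminus\{t\}. \tag{S1}$$

Outside $T_1$ we have $e_g=e_{f_2}$. Since $T_1\subseteq T_2$, it follows that $e_g\ge0$ on $S_2\setminus\{s\}$ and $e_g\le0$ on $T_2\setminus\{t\}$. For every cut $(S,T)$ of $G$, we obtain

$$c(S,T)\ \ge\ e_g(T)\ \ge\ e_g(T_2)\ =\ c(S_2,T_2). \tag{S2}$$

The first inequality is (1). The second holds because $T$ arises from $T_2$ by adding nodes of $S_2\setminus\{s\}$ and removing nodes of $T_2\setminus\{t\}$. The equality follows from (1) and (P1), because $g=f_2$ on every edge between $S_2$ and $T_2$. Thus $C_2$ is a min-cut of $G$. ∎
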